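# On the Centre-Point Test of Linearity against Arbitrary Concave Responses on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**—A first order model on a cube is usually checked by comparing the response at the centre with its mean over the vertices. We prove that for every continuous concave response, in any number $n$ of factors, the $L^2$ distance from the affine functions is at most 17 times this single contrast. A bound independent of $n$ holds for the $L^p$ distance if and only if $p<3$. The reason is geometric: a closed convex set missing a fraction $\gamma$ of the vertices misses at most a fraction $\gamma^{3-o(1)}$ of the volume, and the exponent 3 is best possible. For concave responses bounded by one and normal errors of known variance, we find how many runs are needed, in the worst dimension, to detect an $L^p$ departure of size $\delta$. The number is of order $\delta^{-2}$ for $p<6$ and is $\delta^{-p/3+o(1)}$ for $6\le p<\infty$. Random vertices with centre points attain these rates, and no sequential design improves them.

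**KEYWORDS:** Response surface, centre points, concave regression, maximin design, random design, hypercontractivity.

## 1. INTRODUCTION

In the strategy of Box and Wilson [4], a first order model is kept until curvature is detected. The usual check adds centre points to a two-level factorial design. Malyutov [13, Theorem 2.2] gave a maximin property of this design for quadratic responses whose pure quadratic coefficients share a sign, as they do near a maximum. E-optimal designs for the unrestricted quadratic model are found in [6].

A response that is not linear need not be quadratic, however. We ask what the centre points guarantee when only concavity is known. Without a shape restriction, maximin designs for lack of fit must cover the whole region [15], and the classical detection rates for smooth alternatives deteriorate with the dimension [11]. Tests against convex or concave alternatives for a given design are studied in [14]. Query counts free of the dimension are familiar in linearity testing with exact evaluations [2].

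Our main result, Theorem 4.1, says that the one degree of freedom for curvature controls the entire mean square lack of fit of a concave response, uniformly in the dimension. The corresponding statement in $L^1$ is an inequality of Hermite–Hadamard type, cf. [10]. A direct use of Jensen's inequality in $L^2$ gives the constant $(4/3)^{n/2}$. We remove the dependence on $n$ by combining hypercontractivity [3] with small deviation bounds of the kind introduced by Feige [8]. A related gain of integrability is known for log-subharmonic functions [9], a class that does not contain all nonnegative convex functions. Our volume estimate concerns arbitrary dense sets of vertices, whereas [7] treats random sets.

Section 2 states the problem and proves two elementary optimality properties. Section 3 prepares the proof of the main theorem, which occupies Section 4. Section 5 determines the number of runs. The appendices examine the roles of randomization, joint concavity and the shape of the region.

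## 2. DISCRIMINATION BETWEEN A FIRST ORDER MODEL AND A CONCAVE RESPONSE

Let $\lambda$ and $\mu$ be the uniform probability measures on $X=[-1,1]^n$ and on $V=\{-1,1\}^n$. We write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$, $1\le p<\infty$, and $\mathcal C_n$ for the class of continuous concave functions on $X$. The *lack of fit* and the *curvature contrast* of a response $\eta$ are
$$\rho_p(\eta)=\min_{\ell\text{ affine}}\|\eta-\ell\|_p,\qquad \kappa(\eta)=\eta(0)-\int\eta\,d\mu .$$
For $\eta\in\mathcal C_n$, take an affine $\ell\ge\eta$ with $\ell(0)=\eta(0)$ and put $f=\ell-\eta$. Then $f$ is convex, and
$$f\ge0,\qquad f(0)=0,\qquad \int f\,d\mu=\kappa(\eta),\qquad \rho_p(\eta)\le\|f\|_p. \tag{1}$$

The multilinear extension of a function $g$ on $V$ is $\tilde g(x)=Eg(v)$, where the random vertex $v$ has independent coordinates and mean $x$. For convex $f$, Jensen's inequality gives $f\le\tilde f$.

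A design $\varepsilon$ is a probability measure on $X$. It is *symmetric* if it is invariant under changes of sign of the coordinates. In that case $\int\tilde g\,d\varepsilon=\int g\,d\mu$, so that
$$\int f\,d\varepsilon\le\int f\,d\mu\quad\text{for convex }f,\qquad \int\tilde g^{\,2}d\varepsilon\le\int g^2d\mu. \tag{2}$$
*Box's design* $\varepsilon^*$ gives weight $1/2$ to the centre and weight $1/2$ to $\mu$.

### 2.1. Maximin efficiency of Box's design

The criterion used in [13] is the non-centrality parameter. For unit variance it equals
$$\Delta(\varepsilon,\eta)=\min_{\ell\text{ affine}}\int(\eta-\ell)^2d\varepsilon .$$

**Theorem 2.1.** *For every symmetric design $\varepsilon$ and every $\eta\in\mathcal C_n$, we have $\Delta(\varepsilon,\eta)\le3\Delta(\varepsilon^*,\eta)$. Hence, for every class $\mathcal H\subset\mathcal C_n$ invariant under changes of sign of the coordinates,*
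$$\inf_{\eta\in\mathcal H}\Delta(\varepsilon^*,\eta)\ge\frac13\sup_\varepsilon\inf_{\eta\in\mathcal H}\Delta(\varepsilon,\eta),$$
*the supremum being over all designs.*

**Proof.** On $V$ write $f=\ell_1+g$, where $\ell_1$ is the projection of $f$ on the affine functions in $L^2(\mu)$. Put $W=\int g^2d\mu$ and $J=\int f^2d\mu$. Least squares gives
$$\Delta(\varepsilon^*,\eta)=\kappa^2/4+W/2.$$
Since $f\ge0$, its odd part is bounded in absolute value by its even part. Therefore
$$J\le2(\kappa^2+W)\le8\Delta(\varepsilon^*,\eta). \tag{3}$$
On $X$ we have $f-\ell_1/2=(f-\tilde f/2)+\tilde g/2$, and $|f-\tilde f/2|\le\tilde f/2$. By (2) and (3),
$$\Delta(\varepsilon,\eta)\le\tfrac14(\sqrt J+\sqrt W)^2\le\tfrac14(\tfrac32J+3W)\le\tfrac34\kappa^2+\tfrac32W.$$
This is the first assertion. The second follows by symmetrization, as in [13]: $\Delta$ is concave in $\varepsilon$, so averaging a design over the sign changes does not decrease $\inf_{\mathcal H}\Delta$. ∎

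### 2.2. Comparison with sequential procedures

The observations are $y_j=\eta(x^{(j)})+\sigma e_j$, $j=1,\dots,N$, where the $e_j$ are independent standard normal variables and $\sigma>0$ is known. A *procedure* chooses each point using the earlier observations and independent randomization, and then accepts or rejects linearity. It has level $\alpha$ if it rejects with probability at most $\alpha$ for every affine $\eta$. Let $\Phi$ be the normal distribution function, and let $\Phi(z_\alpha)=1-\alpha$.

If $2^{n+1}$ divides $N$, the design $\varepsilon^*$ can be realized exactly. *Box's test* rejects when the mean observation at the centre exceeds that at the vertices by more than $2z_\alpha\sigma/\sqrt N$. Its power is
$$\Phi\big(\kappa(\eta)\sqrt N/(2\sigma)-z_\alpha\big). \tag{4}$$

**Lemma 2.2.1.** *If $|\eta|\le B$ on $X$, where $B>0$, then every procedure of level $\alpha$ has power at most $\Phi(B\sqrt N/\sigma-z_\alpha)$ at $\eta$.*

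**Proof.** Let $\xi_j$ be independent $N(\vartheta,\sigma^2)$ variables, with $\vartheta\in\{0,B\}$. Answer the query $x^{(j)}$ by $c_j\xi_j+\sigma(1-c_j^2)^{1/2}e_j$, where $c_j=\eta(x^{(j)})/B$ and $e_j$ is fresh standard normal noise. This simulates the response $0$ when $\vartheta=0$, and the response $\eta$ when $\vartheta=B$. The Neyman–Pearson lemma for $\xi_1,\dots,\xi_N$ gives the bound. ∎

**Theorem 2.2.** *Let $2^{n+1}$ divide $N$ and let $\delta>0$. Among all procedures of level $\alpha$, Box's test maximizes the minimal power over each of the following classes:*

(1) *the responses $\ell(x)-x^TQx$ with $\ell$ affine, $Q$ non-negative definite and $\operatorname{tr}Q^2\ge\delta^2$;*

(2) *the responses $\eta\in\mathcal C_n$ such that $\|\ell-\eta\|_1\ge\delta$ for every affine $\ell\ge\eta$.*

**Proof.** In the first class $\kappa=\operatorname{tr}Q\ge\delta$. Lemma 2.2.1, applied to $\delta(1/2-x_1^2)$, shows that the resulting lower bound on (4) cannot be improved.

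For the second class, let $U$ have law $\lambda$ and put $R=\max_i|U_i|$. Then $ER=n/(n+1)$, and $U/R$ is independent of $R$ and has a symmetric law. Since $f(U)\le Rf(U/R)$, (1) and (2) give $\kappa\ge\kappa_0=(1+1/n)\delta$. The response $\kappa_0(1/2-\max_i|x_i|)$ belongs to the class, because its value at $0$ exceeds its $\lambda$-mean by $\delta$. Apply Lemma 2.2.1 to it. ∎

Neither theorem controls the power of Box's test against a given mean square lack of fit. In particular, the non-centrality in Theorem 2.1 is spread over $2^n-n$ degrees of freedom, of which the test uses one.

## 3. ONE-DIMENSIONAL INEQUALITIES

Let $S=Z_1+\dots+Z_n$ be a sum of independent bounded variables with mean zero. Let $S_k$ be the partial sums, with $S_0=0$, and put $M=\max_{0\le k\le n}S_k$. The first lemma is due to Choi and Klass [5]. We include a short proof.

**Lemma 3.1.** $EM\le2ES_+$.

**Proof.** We show by induction on $n$ that $E\max(M,a)\le E|S-a|$ for all real $a$. This is clear for $n=0$, and the case $a=0$ is the lemma.

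If $a\ge0$, then $\max(M,a)=Z_1+\max(M',a-Z_1)$, where $M'$ is the maximum formed from $Z_2,\dots,Z_n$. Condition on $Z_1$ and use the induction hypothesis.

If $a<0$, observe that $M-S$ is the maximum formed from $-Z_n,\dots,-Z_1$. The case just proved gives
$$EM=E(M-S)\le E\max(M-S,-a)\le E|S-a|.\qquad∎$$

Item (1) of the next lemma is a form of Feige's inequality [8].

**Lemma 3.2.** *Suppose that $Z_j\le m$ for all $j$, where $m>0$. Then*

(1) $P(m+S>0)\ge1/10$;

(2) $E\sqrt{(t+S)_+}\ge\dfrac{t}{2\sqrt{t+4m/3}}$ *for every $t>0$.*

**Proof.** Put $b=ES_+$. If $b=0$, then $S=0$ and both statements hold. Let $b>0$.

When the partial sums first exceed a level $y\ge0$, the overshoot is at most $m$. Also $E(S-S_k)_+\le b$ by Jensen's inequality. Thus $E(S-y)_+\le(m+b)P(M>y)$. Integrating in $y$ and using Lemma 3.1, we get
$$ES_+^2\le4b(m+b). \tag{5}$$

(1) The variable $Y=(m+S)_+$ satisfies $EY\ge\max(m,b)$ and $Y^2\le mY+mS_++S_+^2$. By (5), $EY^2\le10(EY)^2$. The Cauchy–Schwarz inequality gives the claim.

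(2) By scaling, let $t=1$. Put $w=E\sqrt{(1+S)_+}$ and $R=\sqrt{1+4(m+b)}$. Under the probability measure $S_+dP/b$, the mean of $S$ is at most $R^2-1$, by (5). The functions
$$\frac1{1+\sqrt{1+z}}\qquad\text{and}\qquad\frac{\sqrt{1+z}}z=\frac1z+\frac1{1+\sqrt{1+z}}$$
are convex and decreasing for $z>0$. Jensen's inequality for the second one gives
$$w\ge\frac{bR}{R^2-1}=\frac R4-\frac{mR}{R^2-1}. \tag{6}$$
Moreover,
$$\sqrt{(1+S)_+}\ge1-S_-+\frac{S_+}{1+\sqrt{1+S_+}},$$
and $ES_-=b$. Jensen's inequality for the first function, followed by (6), gives
$$w\ge1-b+\frac b{1+R}\ge1-(R-1)w.$$
Hence $R\ge1/w$. If $w\ge1/2$, there is nothing to prove. Otherwise $R>2$, and (6) yields
$$w\ge\frac R4-\frac{4m}{3R}\ge\frac1{4w}-\frac{4mw}3 .$$
Thus $w^2(1+4m/3)\ge1/4$. ∎

The exponent 3 comes from the following two-point inequality.

**Lemma 3.3.** *Let $q=2^k-1$ for an integer $k\ge1$, and let $r=(q+2)/3$. For $n=1$ and $g\ge0$, we have $\|\tilde g\|_q\le\|g\|_{L^r(\mu)}$.*

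**Proof.** By symmetry, homogeneity and continuity, we may take $g(\pm1)=e^{\pm t}$ with $t>0$. Then
$$\|\tilde g\|_q^q=\frac{\sinh(2^kt)}{2^k\sinh t}=\prod_{j=0}^{k-1}\cosh(2^jt).$$
The function $\psi(z)=z^{-1}\log\cosh z=\int_0^1\tanh(sz)\,ds$ is concave for $z>0$. Since $\sum_{j<k}2^j=q$ and $\sum_{j<k}4^j=qr$,
$$\log\|\tilde g\|_q^q=t\sum_{j<k}2^j\psi(2^jt)\le qt\,\psi(rt)=\frac qr\log\cosh(rt).\qquad∎$$

## 4. MULTIDIMENSIONAL CONCAVE REGRESSION ON A CUBE

**Theorem 4.1.**

(1) *Let $K\subset X$ be closed and convex, with $\gamma=\mu(V\setminus K)>0$. Then*
$$\lambda(X\setminus K)\le\gamma^3\exp\big(15\sqrt{\log(1/\gamma)}\big).$$
*The right side cannot be replaced by an absolute constant times $\gamma^3$.*

(2) *For $1\le p<3$ there is a constant $C_p$ such that*
$$\rho_p(\eta)\le C_p\,\kappa(\eta)\qquad\text{for all }n\text{ and all }\eta\in\mathcal C_n .$$
*One can take $C_2=17$. For $p\ge3$ no such constant exists.*

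(3) *For $1\le p<6$ there is $c_p>0$ such that $\Delta(\varepsilon^*,\eta)\ge c_p\rho_p(\eta)^2$ for all $n$ and all $\eta\in\mathcal C_n$. For $p\ge6$,*
$$\sup_\varepsilon\ \inf\{\Delta(\varepsilon,\eta):\eta\in\mathcal C_n,\ \rho_p(\eta)=1\}\to0\qquad(n\to\infty).$$

The plan is to round a point $x\notin K$ to a random vertex with mean $x$. That vertex may fall in $K$ with probability close to one, because the rounding is very skew near the boundary. We show that fixing one suitable coordinate restores a constant probability of falling outside $K$. The cost of this change is measured by a partial derivative.

**Lemma 4.1.** *For every $n$ and every $g\ge0$ on $V$, with $q,r$ as in Lemma 3.3,*
$$\|\tilde g\|_q\le\|g\|_{L^r(\mu)}, \tag{7}$$
$$T_n(\tilde g):=\int\Big(\tilde g^{\,4}+\frac45\sum_{i=1}^n(\partial_i\tilde g)^4\Big)d\lambda\le\Big(\int g^2d\mu\Big)^2. \tag{8}$$

**Proof.** We use the usual induction for hypercontractive inequalities [3]. For (7), apply Lemma 3.3 in the last variable, interchange the two norms by Minkowski's integral inequality (note that $q\ge r$), and apply the induction hypothesis in the other variables.

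We prove (8) for $g$ of arbitrary sign. The case $n=0$ is trivial. Write $\tilde g=A+x_nB$, where $A$ and $B$ do not depend on $x_n$. The second and fourth moments of $x_n$ are $1/3$ and $1/5$, and $\partial_n\tilde g=B$. Expanding the fourth powers and using the Cauchy–Schwarz inequality, we obtain
$$T_n(\tilde g)\le T_{n-1}(A)+2\sqrt{T_{n-1}(A)T_{n-1}(B)}+\big(\tfrac15+\tfrac45\big)T_{n-1}(B).$$
By induction this is at most $\big(\int(A^2+B^2)\,d\mu\big)^2=\big(\int g^2d\mu\big)^2$. ∎

**Lemma 4.2.** *Let $x$ be an interior point of $X$.*

(1) *If $K\subset X$ is closed and convex, $x\notin K$, and $\Pi$ is the multilinear extension of the indicator of $V\setminus K$, then*
$$\Pi(x)+2\max_i|\partial_i\Pi(x)|\ge\tfrac1{10}.$$

(2) *If $f\ge0$ is convex on $X$ and $G$ is the multilinear extension of $\sqrt f$ from $V$, then*
$$G(x)\big(G(x)+2\max_i|\partial_iG(x)|\big)\ge\tfrac3{22}f(x).$$

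**Proof.** Fix a vector $a\ne0$. Let $v$ be the random vertex with mean $x$, and put $Z_j=a_j(v_j-x_j)$. The largest value of $Z_j$ is $|a_j|-a_jx_j$. Let $m>0$ be the greatest of these numbers, attained at $j=i$. Replace the $i$-th coordinates of $x$ and $v$ by $\operatorname{sign}a_i$, obtaining $x'$ and $v'$. Then $v'$ has mean $x'$, and
$$a\cdot(v-x)=\sum_jZ_j,\qquad a\cdot(v'-x)=m+\sum_{j\ne i}Z_j .$$
Every multilinear $H$ satisfies $H(x')\le H(x)+2|\partial_iH(x)|$.

(1) Choose $a\ne0$ so that $a\cdot(y-x)<0$ for all $y\in K$. Lemma 3.2(1) gives $\Pi(x')=P(v'\notin K)\ge1/10$.

(2) Let $t=f(x)>0$, and let $a$ be a subgradient of $f$ at $x$. If $a=0$, then $G(x)^2\ge t$. Otherwise use $f(y)\ge(t+a\cdot(y-x))_+$ and apply Lemma 3.2(2) twice:
$$G(x)G(x')\ge\frac t{2\sqrt{t+4m/3}}\cdot\frac{t+m}{2\sqrt{t+7m/3}}\ge\frac{t(t+m)}{4(t+11m/6)}\ge\frac{3t}{22}.\qquad∎$$

**Proof of Theorem 4.1.** *The bound in item (1).* Put
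$$E_i=\{|\partial_i\Pi|\ge1/30\},\qquad E_i'=E_i\cap\{|x_i|\le1/2\}.$$
By Lemma 4.2(1), the sets $\{\Pi\ge1/30\},E_1,\dots,E_n$ cover $X\setminus K$ up to a null set. Since $\partial_i\Pi$ does not depend on $x_i$, we have $\lambda(E_i)=2\lambda(E_i')$. Since $\Pi$ is nonnegative and affine in $x_i$, we have $\Pi\ge|\partial_i\Pi|/2\ge1/60$ on $E_i'$.

For the random vertex $v$ with interior mean $x$, the variables $(v_i-x_i)/\sqrt{1-x_i^2}$ are centred and orthonormal. Bessel's inequality for the indicator of $V\setminus K$ gives
$$\sum_i(1-x_i^2)(\partial_i\Pi(x))^2\le\Pi(x)(1-\Pi(x))\le\tfrac14 .$$
Each $i$ with $x\in E_i'$ contributes at least $1/1200$ to this sum. So an interior point belongs to at most 300 of the sets $E_i'$. Put $L=\log(1/\gamma)$. Markov's inequality and (7) give
$$\lambda(X\setminus K)\le601\,\lambda(\Pi\ge1/60)\le601\cdot60^q\gamma^{q/r}\le11\cdot60^{q+1}\gamma^3e^{6L/(q+2)}.$$
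If $L\le25$, the asserted bound is at least one. If $L>25$, choose $q+1=2^k$ in $(\sqrt L,2\sqrt L]$. The logarithm of the factor multiplying $\gamma^3$ is then at most $2.4+14.2\sqrt L\le15\sqrt L$.

*The bounds in items (2) and (3).* Let $f\ge0$ be continuous and convex. Apply item (1) to $K=\{f\le t\}$, noting that $K=X$ if $\gamma=0$. For $0<s<3$ we get
$$\lambda(f>t)\le A_s\,\mu(f>t)^s,\qquad A_s=\exp\frac{225}{4(3-s)}. \tag{9}$$
Since $f=\int_0^\infty1_{\{f>t\}}dt$, Minkowski's inequality gives, for $1\le p<3$,
$$\|f\|_p\le\int_0^\infty\lambda(f>t)^{1/p}dt\le A_p^{1/p}\int f\,d\mu. \tag{10}$$
With (1), this proves the bound in item (2).

For the explicit constant, Lemma 4.2(2) gives, at interior points,
$$\tfrac3{22}f\le2G^2+\max_i(\partial_iG)^2\le\sqrt{\tfrac{21}4}\,\Big(G^4+\tfrac45\sum_i(\partial_iG)^4\Big)^{1/2}.$$
Square, integrate and use (8). The result is $\|f\|_2\le\frac{11\sqrt{21}}3\int f\,d\mu$, and this constant is less than 17.

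If $2\le p<6$, apply (10) to the convex function $f^2$ with exponent $p/2$, and then use (3). This proves the bound in item (3). For $p<2$, use $\rho_p\le\rho_2$.

*Sharpness.* For $u\in V$ and $t\ge1$, consider
$$h_u(x)=\big(|u\cdot x|/\sqrt n-t\big)_+ .$$
This function is convex and even. By Chebyshev's inequality, it vanishes on at least half of $X$. For affine $\ell$, evenness gives $\|h_u-\ell(0)\|_p\le\|h_u-\ell\|_p$, and the zero set gives $|\ell(0)|\le2\|h_u-\ell(0)\|_p$. Hence
$$\rho_p(-h_u)\ge\|h_u\|_p/3. \tag{11}$$

As $n\to\infty$, the variable $u\cdot x/\sqrt n$ converges in law, with all moments, to a standard normal $Z$ under $\mu$ and to $Z/\sqrt3$ under $\lambda$. As $t\to\infty$,
$$P(|Z|>t)\asymp t^{-1}e^{-t^2/2},\qquad E(|Z|-t)_+^j\asymp t^{-j-1}e^{-t^2/2}.$$
Therefore the limits in $n$ of
$$\frac{\lambda(h_u>0)}{\mu(h_u>0)^3},\qquad\frac{\|h_u\|_3}{\int h_u\,d\mu},\qquad\frac{\|h_u\|_6^2}{\int h_u^2\,d\mu}$$
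have orders $t^2$, $t^{2/3}$ and $t^{2/3}$. All three are unbounded. The first ratio settles item (1). In view of (11) and the monotonicity of $\rho_p$ in $p$, the second settles item (2). The third settles item (3), by Theorem 2.1 and the inequality $\Delta(\varepsilon^*,-h_u)\le\int h_u^2\,d\mu$. ∎

**Corollary 4.1.** *Let $2^{n+1}$ divide $N$. Against the class $\{\eta\in\mathcal C_n:\rho_2(\eta)\ge\delta\}$, the minimal power of Box's test is at least $\Phi(\delta\sqrt N/(34\sigma)-z_\alpha)$. The minimal power of any procedure of level $\alpha$ is at most $\Phi(2\delta\sqrt N/\sigma-z_\alpha)$.*

**Proof.** The first bound follows from (4). For the second, apply Lemma 2.2.1 to $\eta=4\delta(1/2-|x_1|)$. It satisfies $|\eta|\le2\delta$ and $\rho_p(\eta)\ge\rho_1(\eta)=\delta$ for every $p$. ∎

**Remark 4.1.** The corollary needs no smoothness, sparsity or prescribed bound on the response. We do not claim that 17 is the best constant. In item (1) of the theorem, the examples require a factor of order $\log(1/\gamma)$, and the exact order of this factor is left open.

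## 5. RANDOM DESIGNS AND THE NUMBER OF RUNS

The complete factorial design has $2^n$ points. For bounded responses it can be replaced by a random sample whose size does not depend on $n$.

A *block* at a vertex $v$ consists of four runs, at $v,-v,0,0$. The mean of the two central observations minus the mean of the other two is normal, with variance $\sigma^2$ and expectation
$$D(v)=\eta(0)-\tfrac12\big(\eta(v)+\eta(-v)\big)=\tfrac12\big(f(v)+f(-v)\big).$$
We call this difference the *block estimate*. For affine $\eta$ we have $D=0$. For $\eta\in\mathcal C_n$ with $|\eta|\le1$, we have $f/2\le D\le2$ on $V$, and $\int D\,d\mu=\kappa(\eta)$.

Fix $\sigma>0$ and $0<\alpha<\beta<1$. Let $N_p(\delta)$ be the least $N$ with the following property: for every $n$, some procedure of level $\alpha$ with $N$ runs has power at least $\beta$ against all $\eta\in\mathcal C_n$ such that $|\eta|\le1$ and $\rho_p(\eta)\ge\delta$. Constants below may depend on $p,\sigma,\alpha,\beta$, but not on $n$ or $\delta$.

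**Theorem 5.1.** *As $\delta\to0$,*

(1) $N_p(\delta)\asymp\delta^{-2}$ *for $1\le p<6$;*

(2) $N_p(\delta)=\delta^{-p/3+o(1)}$ *for $6\le p<\infty$.*

*Both rates are attained by non-sequential designs made of blocks at random vertices. For $p<3$ it suffices to use the average of the block estimates at independent uniform vertices.*

**Proof.** *Upper bound for $p<3$.* Take $M$ blocks at independent uniform vertices. Reject when the average block estimate exceeds $z_\alpha\sigma/\sqrt M$. The level is $\alpha$. Under the alternative the average has mean at least $\delta/C_p$ and variance at most $(1+\sigma^2)/M$. By Chebyshev's inequality, $M=O(\delta^{-2})$ suffices.

*Upper bound for general $p$.* Fix $\theta>p/3$, and choose $s<3$ with $s\theta>p$. Put $t_k=c\delta2^k$, where $c>0$ is small. We claim that every alternative has an index $k\ge1$ with
$$\mu(D>t_k)\ge2^{-k\theta}. \tag{12}$$
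Otherwise (9) gives $\lambda(f>2t_k)\le A_s2^{-ks\theta}$ for all $k\ge1$. Then
$$\delta^p\le\|f\|_p^p\le(2t_1)^p+\sum_{k\ge1}(2t_{k+1})^pA_s2^{-ks\theta}\le(4c\delta)^pA_s\sum_{k\ge0}2^{k(p-s\theta)},$$
which is false for a small enough $c=c(p,s,\theta)$. Since $D\le2$, the index in (12) has $t_k<2$.

We divide the runs among the scales, a familiar device in property testing (see [1]). Let $A\ge1$ be a large constant. For each $k\ge1$ with $t_k<2$, draw $M_k=\lceil A2^{k\theta}\rceil$ independent uniform vertices. At each of them repeat the block $R_k=\lceil Ak/t_k^2\rceil$ times. Reject if, for some $k$, the average block estimate at one of these vertices exceeds $t_k/2$.

For affine $\eta$, the rejection probability is at most
$$\sum_{k\ge1}2A2^{k\theta}e^{-Ak/(8\sigma^2)}.$$
Under the alternative, (12) shows that the acceptance probability is at most $e^{-A}+e^{-A/(8\sigma^2)}$. Both bounds tend to zero as $A\to\infty$, uniformly in $n$ and $\delta$. The number of runs is
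$$4\sum_{t_k<2}M_kR_k=O\Big(\delta^{-2}\sum_{t_k<2}k\,2^{k(\theta-2)}\Big).$$
If $p<6$, we take $\theta<2$ and obtain $O(\delta^{-2})$. If $p\ge6$, we obtain $O(\delta^{-\theta}\log(1/\delta))$ for every fixed $\theta>p/3$.

*Lower bounds.* For $\delta\le1/2$, the response used in Corollary 4.1 shows that $N_p(\delta)$ is at least a constant times $\delta^{-2}$.

Now fix $0<a<1$, and let $\eta_u(x)=-(|u\cdot x|/n-a)_+$, with $u$ uniform on $V$. These responses are concave and bounded by one. For each $x\in X$, Hoeffding's inequality gives
$$P(\eta_u(x)\ne0)\le2e^{-na^2/2}.$$
Run a procedure under the responses $0$ and $\eta_u$, with the same errors and the same randomization. The two records agree unless $\eta_u$ is nonzero at one of the points chosen under the response $0$. Those points are independent of $u$. Thus power at least $\beta$ against all the $\eta_u$ requires
$$N\ge\tfrac12(\beta-\alpha)e^{na^2/2}. \tag{13}$$

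Let $I$ be the Cramér rate function of the uniform law on $[-1,1]$. It is continuous on $(-1,1)$, and $I(a)\sim3a^2/2$ as $a\to0$. By Cramér's theorem, $\lambda(u\cdot x>a'n)=e^{-nI(a')+o(n)}$ for $0<a'<1$. Use (11) with $t=a\sqrt n$, and let $a'\downarrow a$. This gives
$$\rho_p(\eta_u)\ge e^{-nI(a)/p-o(n)}.$$
For fixed $0<\tau<1$, take $n=\lfloor(1-\tau)p\log(1/\delta)/I(a)\rfloor$. Then $\rho_p(\eta_u)\ge\delta$ for small $\delta$, and (13) yields
$$\liminf_{\delta\to0}\frac{\log N_p(\delta)}{\log(1/\delta)}\ge\frac{(1-\tau)pa^2}{2I(a)}.$$
The right side tends to $p/3$ as $\tau,a\to0$. ∎

## REFERENCES

1. Berman P., Raskhodnikova S. and Yaroslavtsev G. $L_p$-testing. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014, 164–173.

2. Blum M., Luby M. and Rubinfeld R. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, **47**, 1993, 549–595.

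3. Bonami A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, **20**, No. 2, 1970, 335–402.

4. Box G. E. P. and Wilson K. B. On the experimental attainment of optimum conditions. *Journal of the Royal Statistical Society, Series B*, **13**, 1951, 1–45.

5. Choi K. P. and Klass M. J. Some best possible prophet inequalities for convex functions of sums of independent variates and unordered martingale difference sequences. *Annals of Probability*, **25**, 1997, 803–811.

6. Dette H. and Grigoriev Y. E-optimal designs for second-order response surface models. *Annals of Statistics*, **42**, 2014, 1635–1656.

7. Dyer M. E., Füredi Z. and McDiarmid C. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, **3**, 1992, 91–106.

8. Feige U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, **35**, 2006, 964–984.

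9. Graczyk P., Kemp T. and Loeb J.-J. Hypercontractivity for log-subharmonic functions. *Journal of Functional Analysis*, **258**, 2010, 1785–1805.

10. Guessab A. and Schmeisser G. Convexity results and sharp error estimates in approximate multivariate integration. *Mathematics of Computation*, **73**, 2004, 1365–1384.

11. Ingster Yu. I. and Suslina I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer, 2003.

12. Kiefer J. On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. *Annals of Mathematical Statistics*, **29**, 1958, 675–699.

13. Malyutov M. On testing degree of a multivariate polynomial regression. *Information Processes*, **16**, No. 3, 2016, 247–259.

14. Sen B. and Meyer M. Testing against a linear regression model using ideas from shape-restricted estimation. *Journal of the Royal Statistical Society, Series B*, **79**, 2017, 423–448.

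15. Wiens D. P. Maximin power designs in testing lack of fit. *Journal of Statistical Planning and Inference*, **199**, 2019, 311–317.

## A1. DESIGNS FIXED IN ADVANCE

Kiefer [12] showed that choosing a design at random can increase power. In the present problem the saving in runs is exponential.

**Theorem A1.1.** *For all large $n$ and any $N\le e^{n/40}$ points of $X$, there is $\eta\in\mathcal C_n$ with $|\eta|\le1$ and $\rho_1(\eta)\ge1/21$ that equals $1$ at all these points. Hence no test of level $\alpha$ based on these points has power above $\alpha$ at $\eta$.*

**Proof.** Let $K$ be the convex hull of the points $x^{(j)}$. Put
$$d(x)=\frac1n\min_{y\in K}\sum_i|x_i-y_i|,\qquad\eta(x)=1-\Big(d(x)+\frac{|x_1|-1}5\Big)_+ .$$
The function $d$ is convex and takes values in $[0,2]$. So $\eta$ is concave, $|\eta|\le1$, and $\eta=1$ on $K$.

Let $U$ have law $\lambda$, and let $u$ be its vector of signs. Then
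$$nd(U)\ge\sum_i|U_i|-\max_ju\cdot x^{(j)}.$$
The maximum exceeds $n/4$ with probability at most $Ne^{-n/32}\to0$, while $n^{-1}\sum_i|U_i|\to1/2$ in probability. Thus $\lambda(d\ge0.24)\to1$, uniformly over the designs.

Along a chord parallel to the first axis, $d$ varies by at most $2/n$. On a fraction $1-o(1)$ of these chords, $\eta$ is therefore within $2/n$ of a constant minus $|x_1|/5$. The $L^1$ distance of the latter function from the affine functions on the chord is $1/20$. Hence $\rho_1(\eta)\ge1/20-o(1)$. ∎

## A2. COORDINATEWISE CONCAVITY AND REGRESSION ON A BALL

The sign condition of [13] suggests assuming concavity only in each factor separately. This is not enough. The response
$$\eta_M(x)=\min\Big\{\prod_i(1+x_i),\ M(1-x_1)\Big\},\qquad M\ge1,$$
is concave in each variable, vanishes on $V$ and equals $1$ at the centre. So $\kappa(\eta_M)=1$ and $\Delta(\varepsilon^*,\eta_M)=1/4$. Yet $\rho_2(\eta_M)^2\to(4/3)^n-1-n/3$ as $M\to\infty$.

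On the unit Euclidean ball with $n\ge4$, no contrast $\eta(0)-\int\eta\,d\nu$, with $\nu$ a probability measure, controls the $L^2$ lack of fit of all concave responses, even for fixed $n$. Take $\eta_u(x)=-(|u\cdot x|-1+h)_+$, with $u$ uniform on the sphere, and let $h\to0$. For each $x$, the mean of $|\eta_u(x)|$ over $u$ is $O(h^{(n+1)/2})$, uniformly in $x$. So for some $u$ the contrast is $O(h^{(n+1)/2})$. By the argument for (11), the $L^2$ lack of fit has order $h^{(n+5)/4}$. For $n\ge4$, the ratio of the contrast to the lack of fit tends to zero.
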